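# Decompress and Evaluate

Claude

*Autonomous unpublished manuscript*

## Abstract

Compress and Control (CNC) builds a value estimate out of compressors. It is known to be consistent on a finite ergodic chain, provided that the compressors converge on the dependent data they receive. This paper gives a finite-sample guarantee that needs no finite state space, no ergodicity and no convergence assumption. Our estimator averages CNC estimates whose training data are sampled from the compressors themselves. Over $n$ steps with horizon $m$, its cumulative Kullback–Leibler error in predicting returns is at most $\frac{e}{e-1}m$ times the redundancy of the compressors on $n/m$ *independent* samples. We find the best possible constant for every $m$ and every integer $n/m$. A variant also retains both conclusions of the original theorem. The averaging takes time exponential in the redundancy, and we prove that no black-box method can avoid this.

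## 1 Introduction

A good compressor has learnt something about its input, and Bayes' rule can turn that knowledge into a classifier (Frank, Chui, and Witten 2000). Veness et al. (2015) carried this idea over to policy evaluation by treating the future return as the class label. Their main theorem concerns a finite, irreducible, aperiodic chain. It says that if the compressors converge to the right conditional distributions, then the value estimate converges, and that an $n^{-1/2}$ rate is inherited. The constants depend on the chain in an unspecified way. Moreover, good compression does not imply the hypothesis: we give a two-state example in which a standard universal code makes CNC inconsistent.

Two lines of work give quantitative guarantees for related problems. The first *codes the dynamics*. B. Ryabko (2008) predicts stationary ergodic processes with universal codes. Han, Jana, and Wu (2021) and Han, Jiang, and Wu (2024) bound prediction risk by redundancy with no mixing assumption. Their redundancy is measured against the law of the whole trajectory, so the code must be a good forward model. CNC was designed to avoid that requirement.

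The second line starts from an *explicit class of predictors*. It includes log-loss prediction with side information (Bhatt and Kim 2021) and likelihood-based distributional reinforcement learning (Wang et al. 2023). Ziemann et al. (2024) remove the mixing time from the leading term of regression bounds, after a burn-in that depends on mixing. Kim and Lee (2026) prove asymptotic guarantees, including for control, when a Bayesian mixture contains the true return predictor. These results do not apply to a compressor about which only its code lengths are known.

Our main contribution is to show that compressing independent samples from the marginal law is enough to predict along any trajectory with that marginal. The exact worst-case price of dependence is a factor below $e/(e-1)$. We know of no earlier bound of this form, with any constant.

Several ingredients are borrowed. The analysis of exponential weights follows Barron (1998), Catoni (2004) and Zhang (2006), and the passage from redundancy to estimation error follows Yang and Barron (1999). Interleaving $m$ learners to handle delay is due to Weinberger and Ordentlich (2002), and Kim and Lee (2026) use it for returns. Sampling a data set from a sequential predictor is the predictive resampling of Fong, Holmes, and Walker (2023). D. Ryabko (2017) converts predictors into mixtures by a different route. Our constant comes from the same recursion as in greedy submodular maximization (Nemhauser, Wolsey, and Fisher 1978) and in correlation and adaptivity gaps (Calinescu et al. 2007; Agrawal et al. 2012; Asadpour and Nazerzadeh 2016).

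## 2 Background

We first fix notation and then recall the result to be improved.

### 2.1 Markov Decision Processes

The state space $\mathcal S$ is a standard Borel space, the action space $\mathcal A$ is finite, and $S_0$ has an arbitrary law. At time $t$ a stationary policy draws $A_t$ given $S_{t-1}$, and a time-homogeneous kernel then draws $(S_t,R_t)$. Put
$$X_t:=(S_{t-1},A_t),\qquad Z_t:=R_t+\dots+R_{t+m-1},\qquad Y_t:=(X_t,Z_t).$$
Unless stated otherwise, returns lie in a finite set $\mathcal Z$. After a shift we may assume $\mathcal Z\subset[0,B]$. Write $\mathcal X:=\mathcal S\times\mathcal A$ and $\mathcal Y:=\mathcal X\times\mathcal Z$.

Let $\mathcal F_t$ be generated by the history up to and including $A_t$. Then $Z_t$ is $\mathcal F_{t+m}$-measurable. Its law given $\mathcal F_t$ is $\kappa(\cdot|X_t)$, for a kernel $\kappa$ that does not depend on $t$. The action value $Q(x)$ is the mean of $\kappa(\cdot|x)$.

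The *occupation law* $\nu_n$ is the average of the laws of $Y_1,\dots,Y_n$. It always exists, and its conditional law of $z$ given $x$ is $\kappa$.

Some secondary results use mixing. If the kernel $P$ of $(X_t)$ has an invariant law $\sigma$, we write $\nu(dx,z):=\sigma(dx)\kappa(z|x)$. The mixing time $\tau$ is the least $k\ge1$ with $\sup_x\|P^k(x,\cdot)-\sigma\|_{TV}\le1/4$. By submultiplicativity, this distance is at most $2^{-i}$ for all $k\ge i\tau$. If $X_1\sim\sigma$, then $\nu_n=\nu$.

### 2.2 Compression and Redundancy

A coding distribution, or *coder*, assigns to each string a distribution for the next symbol. On uncountable alphabets we use densities with respect to a fixed $\sigma$-finite measure. For a coder $\rho$ on $\mathcal Y$, let $\rho_k$ be the induced law on $\mathcal Y^k$. Its *redundancy* on $k$ independent samples from a law $\eta$ is
$$D_k(\eta):=\mathrm{KL}(\eta^k\,\|\,\rho_k).$$
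This is the expected code length minus the entropy, in nats.

We write $\Pi(f):=\int f\,d\Pi$, and $\|\cdot\|_\eta$ for the $L^2(\eta)$ norm. For probability measures $\Lambda,\Pi$ and $f$ bounded below, the Gibbs variational inequality states that
$$-\ln\Pi(e^{-f})\le\Lambda(f)+\mathrm{KL}(\Lambda\|\Pi),\tag{1}$$
with equality when $d\Lambda\propto e^{-f}d\Pi$.

### 2.3 Compression-based policy evaluation

CNC sorts a string $y\in\mathcal Y^*$ into buckets. A coder $\rho_Z$ receives the returns $y^a$ that occur with action $a$. A coder $\rho_S$ receives the states $y^{z,a}$ that occur with return $z$ and action $a$. Together with any coder $\rho_A$ for the actions in $y$, they define a coder on $\mathcal Y$:
$$\rho(s,a,z\,|\,y):=\rho_A(a|y)\,\rho_Z(z|y^a)\,\rho_S(s|y^{z,a}).$$
The return distribution and value that CNC computes from $y$ are
$$w_y(z|x):=\frac{\rho(x,z|y)}{\sum_{z'}\rho(x,z'|y)},\qquad q_y(x):=\sum_z z\,w_y(z|x).\tag{2}$$
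We take $\rho_A$ positive, so that it cancels, and let $w_y(\cdot|x)$ be uniform if the denominator vanishes.

CNC reports $q_y$ for the observed string $y=Y_{1:n}$. Theorem 1 of Veness et al. (2015) assumes a finite, irreducible, aperiodic chain, and that on this string $\rho_S$ and $\rho_Z$ converge in probability to $\nu(s|z,a)$ and $\nu(z|a)$. It concludes that the estimate converges in probability at each state-action pair. If the errors of the coders are $O_{\mathbb P}(n^{-1/2})$, so is the value error. In their notation this means a bound $\sqrt{(c/n)\ln(2/\delta)}$ that holds with probability $1-\delta$, for some $c$ and all $\delta$.

## 3 Decompression and Evaluation

We call our method *Decompress and Evaluate* (DNE).

### 3.1 Overview

An independent sample from $\nu_n$ would be good training data for CNC, but a single trajectory does not supply one. A coder with small redundancy, however, gives appreciable probability to such samples. We can therefore find good training strings by sampling from the coder, that is, by decompressing random bits. The real trajectory is used only to decide which of these strings predict returns well.

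### 3.2 Transformation

Throughout, $n=mN$ for an integer $N\ge1$. With $\alpha:=1-1/N$ and $0^0:=1$, define
$$c_N:=\frac1{1-\alpha^N}<\frac e{e-1},\qquad \lambda_k:=\frac{c_N}{N}\,\alpha^{N-1-k}\quad(0\le k<N).$$
The weights $\lambda_k$ sum to one.

**Definition 1.** The *sampling prior* $\Pi^\rho$ is the law of the string obtained by drawing $k\sim\lambda$ and then $y\sim\rho_k$.

The next lemma says that this prior is close to a distribution over accurate predictors.

**Lemma 1.** *Let $\eta$ be any law on $\mathcal Y$, and put $\ell_\eta(y):=\mathbb E_\eta\ln\frac{\eta(Z|X)}{w_y(Z|X)}$. Let $\Lambda$ be the law of the string obtained by drawing $k\sim\lambda$ and then $y\sim\eta^k$. Then*
$$\mathrm{KL}(\Lambda\|\Pi^\rho)+N\Lambda(\ell_\eta)\le c_ND_N(\eta).$$

The lemma and our upper bounds for DNE hold for every coder on $\mathcal Y$, bucketed or not, and use only $\rho_N$. In particular, normalizing $2^{-\text{length}}$ turns any prefix code on $\mathcal Y^N$, such as Lempel–Ziv, into a suitable coder without increasing its redundancy.

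### 3.3 Online Policy Evaluation

Each training string $y$ is scored by one of two losses:
$$\phi_{\log}(y;x,z):=-\ln w_y(z|x),\qquad \phi_{\rm sq}(y;x,z):=(q_y(x)-z)^2/B^2.$$

> **Algorithm 1: DNE policy evaluation**
>
> **Require:** horizon $m$, run length $n=mN$, loss $\phi$, prior $\Pi$ (by default $\Pi^\rho$)
>
> 1. Set $\Pi_1=\dots=\Pi_m=\Pi$.
> 2. For $t=1,\dots,n$:
>    - Predict with $\hat w_t:=\int w_y\,\Pi_t(dy)$ and $\hat Q_t:=\int q_y\,\Pi_t(dy)$.
>    - Once $Z_t$ is known, set $\Pi_{t+m}(dy)\propto e^{-\phi(y;X_t,Z_t)}\,\Pi_t(dy)$.
> 3. Return $\bar Q:=\frac1m\sum_{j=1}^m\int q_y\,\Pi_{n+j}(dy)$.

The measure $\Pi_t$ is $\mathcal F_t$-measurable, so the algorithm runs online. It uses no information about the chain.

**Implementation.** The integrals can be replaced by sums over finitely many strings drawn from $\Pi^\rho$ in advance. Each string fills one set of CNC buckets, and only the weights change afterwards. Theorem 5 says how many strings suffice.

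### 3.4 Analysis

We now state the main result. All proofs are in the appendix.

**Theorem 1.** *Run DNE with the loss $\phi_{\log}$ and any coder $\rho$. For every sequence of $\mathcal Y$-valued random variables $Y_1,\dots,Y_n$,*
$$\sum_{t=1}^n\mathbb E\ln\frac{\nu_n(Z_t|X_t)}{\hat w_t(Z_t|X_t)}\le c_N\,m\,D_N(\nu_n).\tag{3}$$
*In particular, for every MDP, stationary policy and initial law,*
$$\sum_{t=1}^n\mathbb E\,\mathrm{KL}\big(\kappa(\cdot|X_t)\,\|\,\hat w_t(\cdot|X_t)\big)\le c_N\,m\,D_N(\nu_n),\tag{4}$$
$$\mathrm{MSE}_n:=\frac1n\sum_{t=1}^n\mathbb E\big(\hat Q_t(X_t)-Q(X_t)\big)^2\le0.8\,B^2\,\frac{m\,D_N(\nu_n)}{n}.\tag{5}$$

The chain may be periodic, reducible or transient. Inequality (3) also covers changing policies and partial observability, where it compares DNE with the best time-independent return predictor.

As an example, let the states be $k$-bit images, and let the chain start from an invariant law under which the pixels are independent given $(z,a)$. Krichevsky–Trofimov (KT) coders for the actions, the returns and each pixel give $D_N=O(k|\mathcal Z||\mathcal A|\ln N)$. The error is then $O(B^2mk|\mathcal Z||\mathcal A|\ln(n)/n)$, however complicated or slow the dynamics on the $2^k$ states may be.

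With an invariant start, the guarantee also holds at any single time $t\ge n$, by the averaging device of Han, Jana, and Wu (2021). For $i=0,\dots,N-1$, update $\Pi^\rho$ on $Y_{t-m},\dots,Y_{t-im}$, and average the $N$ resulting predictions. Stationarity, convexity and (4) bound the expected divergence at $X_t$ by $c_ND_N(\nu)/N$.

Theorem 1 is optimal, even among estimators that know the family of environments in advance.

**Theorem 2.** *Fix $m,N\ge1$.*

*(a) For each $c<c_N$ there are bucketed coders and a finite family of finite MDPs such that every online predictor violates (4), with $c$ in place of $c_N$, on some member.*

*(b) Let $1\le d\le N$ be an integer and $D:=3d\ln2$. There are bucketed coders and a finite family of finite MDPs, all with $D_N(\nu_n)\le D$, such that every online estimator has $\mathrm{MSE}_n\ge B^2mD/(9n)$ on some member.*

The squared loss gives larger constants, but it handles real-valued returns and controls the final estimate $\bar Q$. For any prior $\Pi$ over functions $q_y:\mathcal X\to[0,B]$, define
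$$\Gamma(\eta):=\min_\Lambda\Big\{\mathrm{KL}(\Lambda\|\Pi)+\frac N{B^2}\int\|q_y-Q\|_\eta^2\,\Lambda(dy)\Big\}.$$
For $\Pi=\Pi^\rho$ and $\eta\in\{\nu_n,\nu\}$, Lemma 1 and Pinsker's inequality give $\Gamma(\eta)\le c_ND_N(\eta)$.

**Theorem 3.** *Run DNE with the loss $\phi_{\rm sq}$ and any prior. Returns may take any values in $[0,B]$.*

*(a) For every MDP, stationary policy and initial law, $\mathrm{MSE}_n\le3B^2\Gamma(\nu_n)/N$.*

*(b) If also $\tau<\infty$, put $r:=\lceil4\tau/m\rceil$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\bar Q-Q\|_\nu^2\le\frac{B^2r}{N}\Big(72\,\Gamma(\nu)+132\,r\ln\frac5\delta\Big).$$

A single estimator can now have both the old guarantee and a new one.

**Corollary 1.** *Let $q_\star$ be the CNC estimate after $n$ steps. On the steps that follow, run DNE with $\phi_{\rm sq}$ and the prior that gives weight $1/2$ each to $\Pi^\rho$ and to $q_\star$. If $\tau<\infty$, then with probability at least $1-\delta$,*
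$$\|\bar Q-Q\|_\nu^2\le72\,r\min\Big\{\|q_\star-Q\|_\nu^2,\ \frac{c_NB^2D_N(\nu)}N\Big\}+\frac{164\,B^2r^2}{N}\ln\frac5\delta.$$
*Under the hypotheses of Theorem 1 of Veness et al. (2015), $\bar Q$ satisfies the corresponding conclusions at every pair of positive stationary probability, including the $O_{\mathbb P}(n^{-1/2})$ rate. Without those hypotheses, $\tau<\infty$ and $D_N(\nu)=o(N)$ suffice for $\|\bar Q-Q\|_\nu\to0$ in probability.*

## 4 The Cost of Dependence

DNE does far more work than CNC. This section examines when that work is needed.

### 4.1 The Original Estimator

Small redundancy does not make CNC consistent, because a coder may exploit the order of the states within a bucket. Mixtures of i.i.d. laws ignore this order, and for them we obtain a finite-sample bound for the unmodified algorithm.

**Theorem 4.** *(a) There is a two-state, irreducible, aperiodic example with $m=B=1$, and coders with $\sup_\eta D_N(\eta)=O(\ln N)$, for which*
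$$\liminf_{t\to\infty}\ \mathbb P\big[\,|q_{Y_{1:t}}(X_{t+1})-Q(X_{t+1})|\ge1/5\,\big]\ge0.85.$$

*(b) Let $\mathcal S$ be countable, $\tau<\infty$ and $X_1\sim\sigma$. Suppose that $\rho_k=\int p_\theta^k\,\Omega(d\theta)$ for all $k$, that $\nu$ is one of the laws $p_\theta$, and that $p_\theta^n\le e^{\bar D}\rho_n$ for all $\theta$. Put $g:=m+\tau\lceil\log_2(2n/\delta)\rceil$. With probability at least $1-\delta$,*
$$\|q_{Y_{1:n}}-Q\|_\nu^2\le\frac{2B^2g}{n}\Big(\bar D+\ln\frac{2g}\delta\Big).$$

A bucketed coder is such a mixture whenever its components are. Examples are KT coders and context tree weighting with contexts taken inside the current state.

### 4.2 Black-box Estimators

A *query* submits a string to a coder and receives the distribution of the next symbol. The number of queries needed for a guarantee without mixing is exponential in the redundancy.

**Theorem 5.** *(a) Suppose that $D_N(\nu_n)\le D$ and $N\ge3$. Draw $J:=\lceil4e^{2c_ND}\ln N\rceil$ independent strings from $\Pi^\rho$, and run DNE with $\phi_{\rm sq}$ and the uniform prior on them. Then*
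$$\mathrm{MSE}_n\le B^2\,\frac{3\ln J+3c_ND+1}{N}.$$

*(b) Let $m=B=1$. For all integers $d,n\ge1$ there is a finite family of MDPs, each paired with bucketed coders satisfying $D_n(\nu_n)\le5(d+1)$, with the following property. Every online estimator that accesses the coders through at most $2^{d-3}$ queries has $\mathrm{MSE}_n\ge1/8$ on some pair.*

On the family in (b), Theorem 1 gives $\mathrm{MSE}_n\le4(d+1)/n$.

## 5 Discussion and Limitations

Veness et al. (2015) ask how to treat large or continuous return spaces. Theorem 3 does so with two buckets per action and no discretization error. Take a coder on $\mathcal X\times\{0,B\}$. Given $\eta$, let $\eta'$ have the same marginal on $\mathcal X$, with $\eta'(B|x)=Q(x)/B$. Lemma 1 and Pinsker's inequality give $\Gamma(\eta)\le c_ND_N(\eta')$. Real returns enter only through the loss. The same argument covers discounted sums truncated after $m$ steps.

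The main limitation is computation. DNE is practical only when the redundancy is very small, and we report no experiments. By Theorem 5, a faster method with the same guarantee has to use the internal structure of the coder.

Theorem 1 measures error at the pairs that the process visits, and it measures redundancy under the occupation law. Our bounds for the final estimate under the stationary law do depend on $\tau$. We do not claim that this dependence is optimal, and for the regular classes of Ziemann et al. (2024) it can be removed from the leading term.

## 6 Closing Remarks

Redundancy on independent samples determines the worst-case accuracy of compression-based policy evaluation. The relation is exact for return distributions and holds up to a constant for values.

Two questions remain. The first is which structured coders allow the averages in Algorithm 1 to be computed quickly. The second concerns control: (3) holds while the policy changes, but it does not show that acting greedily leads to a good policy.

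## Appendix: Proofs

For $1\le j\le m$, let $T_j:=\{j,j+m,\dots,j+(N-1)m\}$.

### Proof of Lemma 1

Write $D_k=D_k(\eta)$, so that $D_0=0$. We may assume $D_N<\infty$. The chain rule gives
$$D_{k+1}-D_k=\mathbb E_{y\sim\eta^k}\,\mathrm{KL}\big(\eta\,\|\,\rho(\cdot|y)\big)\ge\mathbb E_{y\sim\eta^k}\,\ell_\eta(y).$$
The inequality holds because, by (2), the divergence is $\ell_\eta(y)$ plus the divergence between the marginals on $\mathcal X$.

The length has the same law under $\Lambda$ and $\Pi^\rho$, so $\mathrm{KL}(\Lambda\|\Pi^\rho)=\sum_k\lambda_kD_k$. The quantity in the lemma is therefore at most
$$\sum_{k=0}^{N-1}\lambda_kN(D_{k+1}-\alpha D_k)=c_N\sum_{k=0}^{N-1}\big(\alpha^{N-1-k}D_{k+1}-\alpha^{N-k}D_k\big)=c_ND_N.\qquad\square$$

### Proof of Theorem 1

Assume $D_N(\nu_n)<\infty$, and take $\Lambda$ from Lemma 1 with $\eta=\nu_n$. Put
$$f_j(y):=-\sum_{t\in T_j}\ln w_y(Z_t|X_t)\ge0,\qquad H:=-\mathbb E_{\nu_n}\ln\nu_n(Z|X)\le\ln|\mathcal Z|.$$
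For fixed $y$, the expectation of $\sum_jf_j(y)$ depends only on the marginal laws of the $Y_t$. It equals $n\ell_{\nu_n}(y)+nH$. In particular each $\Lambda(f_j)$ is almost surely finite, so by (1) the normalizers in Algorithm 1 are almost surely positive.

These normalizers telescope to $\prod_{t\in T_j}\hat w_t(Z_t|X_t)=\Pi^\rho(e^{-f_j})$. Apply (1) for each $j$, add, and take expectations:
$$-\sum_{t=1}^n\mathbb E\ln\hat w_t(Z_t|X_t)\le m\,\mathrm{KL}(\Lambda\|\Pi^\rho)+mN\Lambda(\ell_{\nu_n})+nH.$$
Since $nH=-\sum_t\mathbb E\ln\nu_n(Z_t|X_t)$, Lemma 1 gives (3).

In an MDP with a stationary policy, $\nu_n(\cdot|x)=\kappa(\cdot|x)$. Conditioning the $t$-th term on $\mathcal F_t$ gives (4). Two laws on $[0,B]$ have means within $B$ times their total variation distance. By Pinsker's inequality, the squared difference of the means is at most $B^2\mathrm{KL}/2$. As $c_N/2<0.8$, (5) follows. $\square$

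### Proof of Theorem 2

For $d\le N$ and $\theta\in\mathcal Z^d$, consider an MDP with one action and states $(i,j)\in\{1,\dots,d\}\times\{1,\dots,m\}$. It starts at $(1,1)$ and cycles through the states in lexicographic order. Leaving $(i,m)$ pays $\theta_i$, and all other rewards are zero. The return from $(i,j)$ is exactly $\theta_i$.

Draw $\theta$ uniformly. At each time $t\le dm$, the return $Z_t=Q(X_t)$ is then uniform on $\mathcal Z$ and independent of the observed history.

(a) Take $d=N$ and $|\mathcal Z|=K$. Averaged over $\theta$, each term on the left of (4) is at least $\ln K$. So for some $\theta$ the sum is at least $n\ln K$.

Let $\rho_S$ be uniform on the $n$ states. Let $\rho_Z$ be uniform on $\mathcal Z$ for its first symbol. Afterwards let it be the equal mixture of the uniform laws on $\mathcal Z$ and on the values already seen.

The law $\nu_n$ is uniform on $n$ points, so $D_N(\nu_n)$ is the expected code length of the returns alone. A sample whose index $i$ is new costs at most $\ln(2K)$, and any other sample costs at most $\ln(2N)$. The expected number of new indices is $N(1-\alpha^N)=N/c_N$. Hence, for every $\theta$,
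$$mD_N(\nu_n)\le\frac n{c_N}\ln K+n\ln(2N).$$
For large $K$, this gives $c\,mD_N(\nu_n)<n\ln K$.

(b) Take $\mathcal Z=\{0,B\}$. Each of the first $dm$ steps has average squared error at least $B^2/4$. So for some $\theta$,
$$\mathrm{MSE}_n\ge\frac{B^2dm}{4n}\ge\frac{B^2mD}{9n}.$$
The state marginal of $\nu_n$ does not depend on $\theta$. Let $\rho_S$ be the uniform mixture, over nonempty $I\subseteq\{1,\dots,d\}$, of i.i.d. sampling from this marginal conditioned on $i\in I$. Let $\rho_Z$ be the uniform mixture, over $\theta$, of i.i.d. sampling from the return marginal of $\nu_n$. The return coder and the two state buckets each lose at most $d\ln2$, so $D_N(\nu_n)\le D$. $\square$

### Proof of Theorem 3

We need a multiplicative Chernoff bound of the type proved by Chung et al. (2012). To cover general state spaces, we include a proof based on the operator comparison of León and Perron (2004).

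**Lemma 2.** *Let $W_1,\dots,W_J$ be a stationary chain with kernel $K=P^k$, where $k\ge4\tau$. Let $g:\mathcal X\to[0,1]$ and $p:=\sigma(g)$. Then*
$$\mathbb E\,e^{-\sum_ig(W_i)}\le e^{-Jp/4},\qquad\mathbb E\,e^{\frac13\sum_ig(W_i)}\le e^{Jp}.$$

*Proof.* Work in $L^2(\sigma)$. The measure $|K(x,\cdot)-\sigma|$ has mass at most $1/8$ and is dominated by $K(x,\cdot)+\sigma$. Cauchy–Schwarz gives $(Kv-\sigma v)^2\le\frac18(K(v^2)+\sigma(v^2))$, and hence $\|Kv-\sigma v\|\le\frac12\|v\|$. Define
$$G(u):=(\sigma u)^2+\tfrac12\|u-\sigma u\|^2=\tfrac12(\sigma u)^2+\tfrac12\|u\|^2.$$
Then
$$|\langle u,Kv\rangle|\le|\sigma u||\sigma v|+\tfrac12\|u-\sigma u\|\|v-\sigma v\|\le\sqrt{G(u)G(v)}.$$

Suppose that a function $h>0$ and a constant $\beta$ satisfy $\sup h<2\beta$ and $\sigma\big(h/(2\beta-h)\big)\le1$. Cauchy–Schwarz gives $(\sigma(\sqrt h\,u))^2\le\sigma((2\beta-h)u^2)$, so $G(\sqrt h\,u)\le\beta\|u\|^2$. The operator $M:=\sqrt h\,K\sqrt h$ thus has norm at most $\beta$. Jensen's inequality gives $\sigma(h)\le\beta$. Therefore
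$$\mathbb E\prod_ih(W_i)=\langle\sqrt h,M^{J-1}\sqrt h\rangle\le\beta^J.$$

For the first claim, take $h=1-g/2\ge e^{-g}$ and $\beta=1-p/4$. The condition holds because $2\beta-h\ge1-p/2=\sigma(h)$.

For the second, take $h=1+g/2\ge e^{g/3}$ and $\beta=1+p$. Here $2\beta-h\ge(1+2p)(1-g/2)$, so $h/(2\beta-h)\le(1+2g)/(1+2p)$, which has mean one. $\square$

Now rescale so that $B=1$. Define
$$\Delta_y:=q_y-Q,\qquad f_t(y):=(q_y(X_t)-Z_t)^2-(Q(X_t)-Z_t)^2,$$
$$F_j:=\sum_{t\in T_j}f_t,\qquad V_j(y):=\sum_{t\in T_j}\Delta_y(X_t)^2,\qquad\Phi_j:=-\ln\Pi(e^{-F_j}).$$
Replacing the loss by $f_t$ leaves the updates unchanged. We have $f_t(y)=\Delta_y(X_t)^2-2\Delta_y(X_t)(Z_t-Q(X_t))$. Hoeffding's lemma therefore gives, for every real $\gamma$,
$$\mathbb E\big[e^{-\gamma f_t(y)}\,\big|\,\mathcal F_t\big]\le\exp\big((\gamma^2/2-\gamma)\Delta_y(X_t)^2\big).\tag{6}$$

**Part (a).** The normalizers telescope to $\Phi_j=-\sum_{t\in T_j}\ln\Pi_t(e^{-f_t})$. Use $-\ln u\ge1-u$, then (6) with $\gamma=1$, then $1-e^{-v/2}\ge v/3$ on $[0,1]$, and finally Jensen's inequality:
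$$\mathbb E\big[-\ln\Pi_t(e^{-f_t})\,\big|\,\mathcal F_t\big]\ge\tfrac13\int\Delta_y(X_t)^2\,\Pi_t(dy)\ge\tfrac13\big(\hat Q_t(X_t)-Q(X_t)\big)^2.$$
On the other hand, $\sum_t\mathbb Ef_t(y)=n\|\Delta_y\|_{\nu_n}^2$, so (1) gives $\sum_j\mathbb E\Phi_j\le m\Gamma(\nu_n)$. Together these prove (a).

**Part (b).** Let $\Lambda$ attain $\Gamma:=\Gamma(\nu)$. Put $a(y):=N\|\Delta_y\|_\nu^2$ and $L:=\ln(5/\delta)$. A bar denotes an average over $j$.

Let $t_0:=\tau\lceil\log_2(5/\delta)\rceil\le4\tau L\le mrL$. Couple $(X_t)$ to a stationary copy $(\tilde X_t)$ so that the two agree for all $t>t_0$ with probability at least $1-\delta/5$. Define $\tilde V_j$ from this copy. When they agree,
$$\overline{\sup\nolimits_y|V_j(y)-\tilde V_j(y)|}\le t_0/m\le rL.\tag{7}$$

Consider the random variables
$$U_j^1:=\ln\Pi\big(e^{-\frac32F_j+\frac38V_j}\big),\qquad U_j^2:=\Lambda\big(F_j-\tfrac32V_j\big),$$
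$$U_j^3:=\ln\Pi\big(e^{(a/4-\tilde V_j)/r}\big),\qquad U_j^4:=\Lambda\big(\tilde V_j/3-a\big)/r.$$
Each satisfies $\mathbb Ee^U\le1$. By Fubini's theorem and Jensen's inequality, it suffices to check this for fixed $y$. For $U^1$ and $U^2$, iterate (6) along $T_j$ with $\gamma=3/2$ and $\gamma=-1$. This is valid because $f_t$ is $\mathcal F_{t+m}$-measurable. For $U^3$ and $U^4$, split $T_j$ into $r$ possibly empty progressions of spacing $rm\ge4\tau$. Apply Lemma 2 to each, and combine the results by Hölder's inequality.

By convexity the four averages also satisfy $\mathbb Ee^{\bar U}\le1$. With probability at least $1-\delta$, therefore, (7) holds and all four averages are at most $L$. We work on this event.

The bound on $\bar U^4$ and (7) give $\overline{\Lambda(V_j)}\le3\Lambda(a)+4rL$. With (1) and the bound on $\bar U^2$, this yields
$$\bar\Phi\le\mathrm{KL}(\Lambda\|\Pi)+\tfrac32\overline{\Lambda(V_j)}+L\le\tfrac92\Gamma+7rL.$$

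Write $p_j:=\Pi_{n+j}$ and $K_j:=\mathrm{KL}(p_j\|\Pi)$. The equality case of (1) is $\Phi_j=p_j(F_j)+K_j$. Applying (1) to $U^1_j$ with the measure $p_j$ gives
$$U_j^1\ge-\tfrac32\Phi_j+\tfrac12K_j+\tfrac38p_j(V_j).$$
Consequently
$$\overline{K_j+p_j(V_j)}\le\tfrac83L+4\bar\Phi\le18\Gamma+31rL.$$

In the same way, $rU_j^3\ge p_j(a)/4-p_j(\tilde V_j)-rK_j$. Using (7) once more,
$$\tfrac14\overline{p_j(a)}\le r\,\overline{K_j+p_j(V_j)}+2rL\le18r\Gamma+33r^2L.$$
Jensen's inequality gives $N\|\bar Q-Q\|_\nu^2\le\overline{p_j(a)}$, which finishes the proof. $\square$

### Proof of Corollary 1

Condition on the first $n$ steps, so that $q_\star$ is fixed. Taking $\Lambda$ to be either the point mass at $q_\star$ or the measure of Lemma 1 gives
$$\Gamma(\nu)\le\ln2+\min\big\{N\|q_\star-Q\|_\nu^2/B^2,\ c_ND_N(\nu)\big\}.$$
Theorem 3(b) holds for every initial law, and $72\ln2\le32\ln5$. This proves the stated bound and the last claim.

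A finite, irreducible, aperiodic chain has $\tau<\infty$. Under the hypotheses of Veness et al., their theorem and a union bound over the pairs show that $\|q_\star-Q\|_\nu\to0$ in probability. Under their rate hypothesis it is $O_{\mathbb P}(n^{-1/2})$. Our bound transfers both properties to $\|\bar Q-Q\|_\nu$. Finally, $|\bar Q(x)-Q(x)|\le\|\bar Q-Q\|_\nu/\sqrt{\sigma(x)}$. $\square$

### Proof of Theorem 4

**Part (a).** There is one action, and the state in $\{0,1\}$ flips with probability $0.01$. Independently of the flip, the reward is Bernoulli with mean $Q(0)=1/4$ in state $0$ and $Q(1)=3/4$ in state $1$. Let $\rho_Z$ be the KT coder. Let $\rho_S$ use one KT coder for each value of the preceding symbol in its bucket. Both have $O(\ln N)$ regret against all i.i.d. laws, which gives the redundancy bound.

By the strong Markov property, the states in bucket $z$ form an irreducible Markov chain, with some kernel $K_z$. If the state stays at $s$, the wait $G$ until the next reward $z$ is geometric with mean at most $4$. Hence
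$$K_z(s,s)\ge\mathbb E\,0.99^G\ge1-0.01\,\mathbb EG\ge0.96.$$
Almost surely, the transition estimates in bucket $z$ converge to $K_z$, and the predictions of $\rho_Z$ converge to $1/2$.

Consider the event that $S_{t-10}=\dots=S_t$ and that both rewards occur among $R_{t-9},\dots,R_t$. Its probability is $0.99^{10}(1-0.75^{10}-0.25^{10})>0.85$. On this event both buckets end with $s=S_t$, so CNC reports
$$\frac{K_1(s,s)}{K_0(s,s)+K_1(s,s)}+o(1).$$
The fraction lies in $[0.48,0.52]$, at distance at least $0.23$ from $Q(s)$.

**Part (b).** We combine blocking (Yu 1994) with a posterior bound in the style of Zhang (2006) and Grünwald and Mehta (2019). Put $h_\theta:=1-\sum_{\mathcal Y}\sqrt{p_\theta\nu}$. For a residue class $C$ modulo $g$ in $\{1,\dots,n\}$, let
$$f_C(\theta):=\sum_{t\in C}\Big(\tfrac12\ln\frac{\nu(Y_t)}{p_\theta(Y_t)}-h_\theta\Big).$$
If $(Y_t)_{t\in C}$ were independent with law $\nu$, we would have $\mathbb E\,\Omega(e^{-f_C})\le1$, because $(1-h)e^h\le1$.

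Given $\mathcal F_{t+m}$, the law of $Y_{t+g}$ is within $\delta/(2n)$ of $\nu$ in total variation. So the law of $(Y_t)_{t\in C}$ is within $|C|\delta/(2n)$ of $\nu^{|C|}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all $g$ classes satisfy $\Omega(e^{-f_C})\le2g/\delta$.

Let $\Omega_n$ be the posterior given $Y_{1:n}$, and evaluate all likelihoods at that string. Then
$$K:=\mathrm{KL}(\Omega_n\|\Omega)=\Omega_n\Big(\ln\frac{p_\theta^n}{\rho_n}\Big)\le\bar D,\qquad\Omega_n\Big(\ln\frac{\nu^n}{p_\theta^n}\Big)=\ln\frac{\nu^n}{\rho_n}-K\le\bar D-K.$$
Apply (1) to each $f_C$ with the measure $\Omega_n$, and add:
$$n\,\Omega_n(h_\theta)\le\tfrac12(\bar D-K)+gK+g\ln\frac{2g}\delta\le g\Big(\bar D+\ln\frac{2g}\delta\Big).$$

The predictive law is $p:=\rho(\cdot|Y_{1:n})=\Omega_n(p_\theta)$. By concavity, $b:=\sum_{\mathcal Y}\sqrt{p\nu}\ge1-\Omega_n(h_\theta)$. Put $b_x:=\sum_z\sqrt{w_{Y_{1:n}}(z|x)\kappa(z|x)}$. Cauchy–Schwarz gives $b^2\le\sum_x\sigma(x)b_x^2$. By Le Cam's inequality, the squared total variation distance between the two conditional laws at $x$ is at most $1-b_x^2$. Therefore
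$$\|q_{Y_{1:n}}-Q\|_\nu^2\le B^2(1-b^2)\le2B^2\,\Omega_n(h_\theta).\qquad\square$$

### Proof of Theorem 5

**Part (a).** Take $\Lambda$ from Lemma 1 with $\eta=\nu_n$, and let
$$G:=\{y:N\|q_y-Q\|_{\nu_n}^2\le c_NDB^2\}.$$
The inequalities of Pinsker and Markov give $\Lambda(G)\ge1/2$. By data processing,
$$c_ND\ge\mathrm{KL}(\Lambda\|\Pi^\rho)\ge\tfrac12\ln\frac1{\Pi^\rho(G)}-\ln2.$$
Hence $\Pi^\rho(G)\ge e^{-2c_ND}/4$, and the sample misses $G$ with probability at most $1/N$. In that case the error is at most $B^2$. Otherwise the uniform prior has $\Gamma(\nu_n)\le\ln J+c_ND$, and Theorem 3(a) applies.

**Part (b).** An instance consists of a key $\theta=(\theta_0,\theta_1)\in\{0,1\}^d\times\{0,1\}^d$ and a table $H:\{0,1\}^{2d}\times\mathbb Z_n\to\{0,1\}$. There is one action, and the states are
$$(u,c,v,b)\in\{0,1\}\times\{0,1\}^d\times\mathbb Z_n\times\{0,1\}.$$
Initially $u$ and $b$ are independent fair bits, $c=\theta_u$ and $v=0$. Each step pays $H(\theta,v)\oplus b$, keeps $(u,c)$, increments $v$ and redraws $b$. Under $\nu_n$ the return $z$ is a fair bit. Given $z$, the state is uniform on the $2n$ elements of
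$$E(\theta,z):=\{(u,\theta_u,v,b):H(\theta,v)\oplus b=z\}.$$

Let $\rho_Z$ be uniform. Let $\rho_S$ be uniform on all $2^{d+2}n$ states until its input contains both values of $u$. It then forms a key $\theta'$ from the fields $c$ of the first states with $u=0$ and $u=1$. From the first state of its input it computes $z':=H(\theta',v)\oplus b$, and it predicts uniformly on $E(\theta',z')$.

On independent samples, each bucket codes at most three states uniformly in expectation, at an excess cost of $(d+1)\ln2$ each. Afterwards its predictions are exact. Thus $D_n(\nu_n)\le6(d+1)\ln2\le5(d+1)$.

Now draw $\theta$ and $H$ independently and uniformly. The answer to a query depends on at most one row $H(\theta',\cdot)$, and the query alone determines $\theta'$. Let $H'$ be $H$ with row $\theta$ redrawn. Then $\theta$, $H(\theta,\cdot)$ and $H'$ are mutually independent.

Run the estimator on the true trajectory, but answer its queries using $H'$. In this modified run, $Q(X_t)$ is a fair bit independent of all that the estimator has seen. Its expected squared error is therefore at least $1/4$ at every step.

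The modified run is also independent of the unseen half $\theta_{1-u}$ of the key. So it queries row $\theta$ with probability at most $2^{d-3}2^{-d}=1/8$. Unless it does, it coincides with the true run. We may assume that estimates lie in $[0,1]$, since clipping only helps. The average error of the true run is then at least $1/4-1/8$, and some instance has $\mathrm{MSE}_n\ge1/8$. $\square$
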